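\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\pp}[1]{\prescript{p}{}{#1}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\vec}[1]{\overrightarrow{#1}}
\newcommand{\cev}[1]{\overleftarrow{#1}}
\def\reals{\mathbb{R}}
\def\Sb{\mathbb{S}}
\def\maximize{\mathop{\rm maximize}\limits}
\def\ovr{\mathop{\rm over}}
\def\co{\mathop{\rm co}\nolimits}
\def\F{{\cal F}}
\def\L{{\cal L}}
\def\M{{\cal M}}
\def\N{{\cal N}}
\def\T{{\cal T}}
\def\U{{\cal U}}
\def\V{{\cal V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Nonconvex optimal stopping without randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the maximization of an upper semicontinuous function of finitely many expected rewards over nonrandomized stopping rules. We prove that optimal quasi-stopping times exist for all right-upper semicontinuous rewards of class $(D)$ and all nondecreasing objectives if and only if the total mass of the atoms of the filtration is right-continuous in time. Path regularity and monotonicity can both be dropped if one may stop at one-sided cluster points of the reward. Quasiconvex objectives need no condition on the filtration, so the classical existence theorems for one optional reward are special cases. The proofs rest on a multidimensional Fatou lemma for stopping times, which also identifies the closure of the set of expected rewards in an arbitrary filtration.
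\end{abstract}

\section{Introduction}

Fix a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},P)$ under the usual hypotheses and a horizon $T\in(0,\infty]$. For an optional process $R=(R^1,\dots,R^d)$ with components of class $(D)$ and an upper semicontinuous (usc) function $f:\reals^d\to[-\infty,\infty)$, we study the problem
\begin{equation}\label{os}\tag{OS}
\maximize\quad f(ER_\tau)\quad\ovr\quad\tau\in\T.
\end{equation}
Here $\T$ consists of the $[0,T]\cup\{T+\}$-valued stopping times. The value $T+$ means that one never stops, and all rewards vanish there. The classical problem has $d=1$ and $f(a)=a$. Setting $f=-\infty$ outside a closed set imposes expectation constraints as in \cite{ken82,by24}. The choice $R=(X,X^2)$ covers mean--variance criteria, and $f(a)=\min_ia^i$ covers the worst case over finitely many models.

Even the classical problem may have no solution when $R$ jumps. Define, componentwise,
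\[
\vec R_t:=\limsup_{u\nearrow t}R_u\quad(t>0),\qquad \cev R_t:=\limsup_{u\searrow t}R_u\quad(t<T),
\]
and call $R^i$ {\em right-usc} if $\cev R^i\le R^i$. Let $\hat\T$ be the set of {\em quasi-stopping times}, that is, pairs $(\tau,\tilde\tau)\in\T\times\T$ such that $\tilde\tau>0$ is predictable and $\tau\vee\tilde\tau=T+$. The corresponding extension of \eqref{os} is
\begin{equation}\label{oqs}\tag{OQS}
\maximize\quad f\big(E[R_\tau+\vec R_{\tilde\tau}]\big)\quad\ovr\quad(\tau,\tilde\tau)\in\hat\T.
\end{equation}
The main theorem of Pennanen and Perkki\"o \cite[Theorem~11]{pp18} says that, in the classical case, \eqref{oqs} has a solution for every right-usc $R$. It extends results of Bismut and Skalli \cite{bs77} and Bismut \cite{bis79}. El Karoui \cite[Theorem~2.39]{elk81} needs no path regularity but allows the more general divided stopping times; see also Bank and Besslich \cite{bb18}. Elmansouri, Ouknine and Ouknine \cite{eoo26} have recently extended her theorem to time-consistent nonlinear expectations generated by backward equations.

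These results come either from Snell envelopes or from the extreme points of a compact set of randomized stopping times. Neither method gives a nonrandomized solution for a general $f$, since the first relies on time consistency and the second on convexity of the objective. The answer turns out to depend on the filtration. Let $\alpha(t)$ be the sum of the probabilities of the atoms of $\F_t$, and consider the condition
\begin{equation}\label{A}\tag{A}
\alpha\text{ is right-continuous on }[0,T).
\end{equation}
Our main result, Theorem~\ref{thm:main}, assumes that $f$ is quasiconvex or that \eqref{A} holds. It gives a solution of \eqref{oqs} when $R$ is right-usc and $f$ is nondecreasing, and a solution of \eqref{os} when $R$ is regular. For arbitrary optional $R$, it gives an optimal divided stopping time marked with a cluster point of $R$. Theorem~\ref{thm:iff} shows that \eqref{A} is also necessary, already for the minimum of two expected rewards with bounded continuous paths. Condition \eqref{A} holds in discrete time, in Poisson filtrations and whenever $\F_0$ is atomless. It fails in the natural filtration of a Brownian motion started at a point.

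The proofs work directly with a maximizing sequence. By pasting its terms together, we construct a stopping rule which is a pathwise cluster point of the sequence and has exactly the limiting expected reward. The last section describes what remains true without \eqref{A}: every limit of expected rewards is attained by drawing a single lot with $d+1$ outcomes, just after a stopping time that depends on the filtration alone.

\section{Marked stopping times}\label{sec:marked}

This section sets up the stopping rules used for irregular rewards and reduces all our existence statements to one property of $f$. After a deterministic time change, we may assume that $T<\infty$, and we set $\F_t=\F_T$ for $t>T$. Relations between events or random variables are understood almost surely. We refer to \cite{dm} for the general theory of processes.

Let $\Sb$ consist of the symbols $t-$ for $t\in(0,T]$ and $t$, $t+$ for $t\in[0,T]$, ordered so that $t-<t<t+<u-$ whenever $t<u$. We write $s^\circ$ for the real number underlying $s\in\Sb$ and put
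\[
\Sb_-:=\{t-\mid 0<t\le T\},\qquad\Sb_+:=\{t+\mid 0\le t<T\}.
\]
In the order topology, $s_n\to s$ if and only if $s_n^\circ\to s^\circ$ and, for large $n$,
\[
s_n\le s\ \text{ if }s\in\Sb_-,\qquad s_n\ge s\ \text{ if }s\in\Sb_+,\qquad s_n=s\ \text{ otherwise}.
\]
Monotone sequences converge, so every sequence has a convergent subsequence. If $s\notin\Sb_+$, then $\{r\in\Sb\mid r>s\}$ is both open and closed.

A process $(X_s)_{s\in\Sb}$ is {\em $\Sb$-optional} if $(X_{t-})$ is predictable and $(X_t)$ and $(X_{t+})$ are optional. Here $X_{t\pm}$ are just values of $X$ and need not be limits. A map $\rho:\Omega\to\Sb$ is a {\em divided stopping time} if $s\mapsto\one_{\{\rho\le s\}}$ is $\Sb$-optional. We have $\{\rho\le t+\}=\{\rho^\circ\le t\}$ and
\begin{equation}\label{eq:split}
\one_{\{\rho\le s\}}=\one_{\{\rho^\circ<s^\circ\}}+\sum_{r\le s,\ r^\circ=s^\circ}\one_{\{\rho=r\}}.
\end{equation}
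Thus $\rho$ is a divided stopping time if and only if $\rho^\circ$ is a stopping time and $s\mapsto\one_{\{\rho=s\}}$ is $\Sb$-optional. In particular, the time $\tilde\rho$ that equals $\rho^\circ$ on $\{\rho\in\Sb_-\}$ and $\infty$ elsewhere is predictable. Apart from the extra value $T+$, this is the notion of \cite{elk81}. The divided stopping times that avoid $\Sb_-\cup\Sb_+$ form the set $\T$. Those that avoid $\Sb_+$ correspond to $\hat\T$, with $\rho=\tilde\tau-$ on $\{\tilde\tau\le T\}$ and $\rho=\tau$ elsewhere.

Let $\F_\rho$ be the $\sigma$-field of events $A$ for which $s\mapsto\one_A\one_{\{\rho\le s\}}$ is $\Sb$-optional. A random variable $Z$ is $\F_\rho$-measurable if and only if $s\mapsto Z\one_{\{\rho\le s\}}$ is $\Sb$-optional. For $\rho\in\T$, this is the usual $\sigma$-field, and for the constant $\rho=t+$ it is $\F_t$.

\begin{lemma}\label{lem:basic}
Let $\rho$, $\rho'$ and $\rho_n$ be divided stopping times.
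\begin{enumerate}
\item[(a)] $\sup_n\rho_n$ and $\inf_n\rho_n$ are divided stopping times.
\item[(b)] If $X$ is $\Sb$-optional, then $X_\rho$ is $\F_\rho$-measurable.
\item[(c)] $\F_{\rho\wedge\rho'}\subset\F_\rho$, and $Z\one_{\{\rho\le\rho'\}}$ is $\F_{\rho\wedge\rho'}$-measurable for every $\F_\rho$-measurable $Z$.
\item[(d)] If $\rho_n\to\rho$ almost surely and $W\in L^1$, then $E[W|\F_{\rho_n}]\to E[W|\F_\rho]$ almost surely and in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\{\sup_n\rho_n\le s\}=\bigcap_n\{\rho_n\le s\}$ for all $s$, and $\{\inf_n\rho_n\le s\}=\bigcup_n\{\rho_n\le s\}$ for $s\notin\Sb_+$. Finally, $\{\inf_n\rho_n\le t+\}=\{\inf_n\rho_n^\circ\le t\}$, where $\inf_n\rho_n^\circ$ is a stopping time.

(b) The process $Y_s:=\sum_{r\le s,\,r^\circ=s^\circ}X_r\one_{\{\rho=r\}}$ is $\Sb$-optional. As the value of the optional process $(Y_{t+})$ at $\rho^\circ$, the variable $X_\rho$ is $\F_{\rho^\circ}$-measurable. Hence $t\mapsto X_\rho\one_{\{\rho^\circ<t\}}$ is predictable. By \eqref{eq:split}, $X_\rho\one_{\{\rho\le s\}}=X_\rho\one_{\{\rho^\circ<s^\circ\}}+Y_s$ is $\Sb$-optional.

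(c) The inclusion follows from $\one_{\{\rho\le s\}}=\one_{\{\rho\wedge\rho'\le s\}}\one_{\{\rho\le s\}}$. For the second claim, apply (b) to $X_s=Z\one_{\{\rho\le s\}}$ and the time $\rho\wedge\rho'$.

(d) Extend the cadlag martingale $M_t=E[W|\F_t]$ to $\Sb$ by its one-sided limits. The extension is $\Sb$-optional with continuous paths, so it suffices to show that $M_\rho=E[W|\F_\rho]$ for every divided stopping time $\rho$. By (b), $M_\rho$ is $\F_\rho$-measurable. If $A\in\F_\rho$, then $A\in\F_{\rho^\circ}$, and the restriction of $\tilde\rho$ to $A$ is predictable, because its graph has the predictable indicator $\one_A\one_{\{\rho=t-\}}$. Optional and predictable sampling give
\[
E[\one_A(W-M_\rho)]=E[\one_A(M_{\rho^\circ}-M_\rho)]=E[\one_{A\cap\{\tilde\rho<\infty\}}\Delta M_{\tilde\rho}]=0.\qedhere
\]
\end{proof}

A {\em marked time} is a pair $\theta=(\rho,Z)$, where $\rho$ is a divided stopping time and the {\em mark} $Z$ is an $\F_\rho$-measurable random vector in $\reals^d$. Given marked times $\theta=(\rho,Z)$ and $\theta'=(\rho',Z')$ and an event $A\in\F_{\rho\wedge\rho'}$, their {\em pasting along $A$} equals $\theta'$ on $A$ and $\theta$ on $A^c$. It is a marked time, since $A\in\F_\rho\cap\F_{\rho'}$. A family of marked times is {\em stable} if it is closed under pasting and its marks are uniformly integrable. The family $\{(\tau,R_\tau)\mid\tau\in\T\}$ is an example.

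Let $\Gamma(\omega)$ be the closure in $\Sb\times\reals^d$ of $\{(t,R_t(\omega))\mid t\in[0,T]\cup\{T+\}\}$. Over $t-\in\Sb_-$ and $t+\in\Sb_+$, it consists of the left and right cluster points of the path at $t$. Let $\M$ be the set of marked times that belong to $\Gamma$ almost surely. The {\em optimal marked stopping problem} is
\begin{equation}\label{oms}\tag{OMS}
\maximize\quad f(EZ)\quad\ovr\quad(\rho,Z)\in\M.
\end{equation}
Marks are needed because the components of $R$ may approach their upper limits along different sequences of times. The next lemma shows that \eqref{oms} adds only limits of ordinary stopping rules. In particular, it has the same optimum value as \eqref{os} when $f$ is continuous. Related approximations appear in \cite{aei74} for discrete time and in \cite[Section~3.2]{bb18} for upper limits of scalar processes.

\begin{lemma}\label{lem:approx}
For every $(\rho,Z)\in\M$, there are $\sigma_n\in\T$ such that $(\sigma_n,R_{\sigma_n})\to(\rho,Z)$ almost surely and $R_{\sigma_n}\to Z$ in $L^1$. The family $\M$ is stable.
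\end{lemma}

\begin{proof}
Let $\varepsilon>0$ and $H:=\{\rho\in\Sb_-\}$, and let $(\tau_k)$ announce $\tilde\rho$. The variable $Z\one_H$ is the value at $\tilde\rho$ of the predictable process $Z\one_{\{\rho=t-\}}$, extended by zero, so it is $\bigvee_k\F_{\tau_k}$-measurable. We can therefore find $k$, an $\F_{\tau_k}$-measurable $V$ and an event $N$ with $P(N)\le\varepsilon$ such that, outside $N$,
\[
\tau_k>\rho^\circ-\varepsilon\ \text{ and }\ |V-Z|<\varepsilon\ \text{ on }H,\qquad\tau_k>T\ \text{ on }H^c.
\]
Consider the optional subset
\begin{align*}
O:={}&\{\tau_k<t<\tilde\rho,\ |R_t-V|<\varepsilon\}\cup\{\rho=t\}\\
&\cup\{\rho\in\Sb_+,\ \rho^\circ<t<\rho^\circ+\varepsilon,\ |R_t-Z|<\varepsilon\}
\end{align*}
of $\Omega\times[0,T]$. Since $(\rho,Z)\in\Gamma$, the section of $O$ at $\omega\notin N$ is nonempty exactly when $\rho(\omega)\ne T+$. The optional section theorem \cite[IV.84]{dm} gives $\sigma\in\T$ such that $(\omega,\sigma(\omega))\in O$ on $\{\sigma\le T\}$ and $P(\sigma\le T)$ is within $\varepsilon$ of the probability that the section is nonempty. Outside an event of probability at most $2\varepsilon$, we then have $|\sigma^\circ-\rho^\circ|<\varepsilon$ and $|R_\sigma-Z|<2\varepsilon$, with $\sigma<\rho$ if $\rho\in\Sb_-$, $\sigma>\rho$ if $\rho\in\Sb_+$ and $\sigma=\rho$ otherwise.

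Taking $\varepsilon=2^{-n}$ and using the Borel--Cantelli lemma gives the almost sure convergence. Since $R$ is of class $(D)$, the rewards converge in $L^1$ and the marks of $\M$ are uniformly integrable. Clearly, $\M$ is closed under pasting.
\end{proof}

As in \cite{pp18}, a component $R^i$ is {\em regular} if it is cadlag and its left limits coincide on $(0,T]$ with its predictable projection $\pp R^i$. It is {\em subregular} if it is right-usc and $\vec R^i\le\pp R^i$ on $(0,T]$. We will use the following conditions.
\begin{itemize}
\item[(Q)] For each $i$, either $R^i$ is cadlag, or $R^i$ is right-usc and $f$ is nondecreasing in its $i$th argument.
\item[(S)] For each $i$, either $R^i$ is regular, or $R^i$ is subregular and $f$ is nondecreasing in its $i$th argument.
\end{itemize}

A {\em cluster time} of a sequence $(\theta_n)$ of marked times is a marked time $\theta$ with an integrable mark such that, for almost every $\omega$, some subsequence of $(\theta_n(\omega))$ converges to $\theta(\omega)$ in $\Sb\times\reals^d$. The subsequence may depend on $\omega$, so pastings of cluster times are cluster times. We say that $f$ has the {\em Fatou property} if every sequence $(\rho_n,Z_n)$ in a stable family has a cluster time $(\rho,Z)$ with
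\[
f(EZ)\ge\limsup_nf(EZ_n).
\]

\begin{lemma}\label{lem:reduce}
If $f$ has the Fatou property, then \eqref{oms} has a solution, \eqref{oqs} has a solution under {\rm(Q)} and \eqref{os} has a solution under {\rm(S)}.
\end{lemma}

\begin{proof}
Since $\Gamma(\omega)$ is closed, the cluster times of a sequence in $\M$ belong to $\M$. Applying the Fatou property to a maximizing sequence solves \eqref{oms}.

Assume (Q). By the section theorem, $cP(\sup_t|R_t|>c)\le\sup_{\tau\in\T}E|R_\tau|$ for all $c>0$, so the paths of $R$ are bounded. The process $\vec R$ is thus finite, and it is predictable by \cite[IV.90]{dm}. Define an $\Sb$-optional process by $\bar R_{t-}:=\vec R_t$, $\bar R_t:=R_t$, $\bar R_{t+}:=R_t$ for $t<T$ and $\bar R_{T+}:=0$. Problem \eqref{oqs} maximizes $f(E\bar R_\rho)$ over the divided stopping times $\rho$ that avoid $\Sb_+$. The corresponding pairs $(\rho,\bar R_\rho)$ are closed under pasting. Their marks are uniformly integrable, by Lemma~\ref{lem:approx} applied to each scalar process $R^i$.

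Let $(\rho,Z)$ be a cluster time of a maximizing sequence, as given by the Fatou property. The paths of $\bar R^i$ on $\Sb$ are usc when $R^i$ is right-usc and continuous when $R^i$ is cadlag. Hence $Z\le\bar R_\rho$, with equality in the cadlag components, and so $f(E\bar R_\rho)\ge f(EZ)$. Replacing $\rho$ by $\rho^\circ$ on $\{\rho\in\Sb_+\}$ does not change $\bar R_\rho$ and gives a solution of \eqref{oqs}.

Condition (S) implies (Q). Under (S), we have, as in \cite[Theorem~12]{pp18},
\[
E[R_\tau+\vec R_{\tilde\tau}]\le E[R_\tau+\pp R_{\tilde\tau}]=ER_{\tau\wedge\tilde\tau}
\]
for $(\tau,\tilde\tau)\in\hat\T$, with equality in the regular components. Thus $\tau\wedge\tilde\tau$ solves \eqref{os} whenever $(\tau,\tilde\tau)$ solves \eqref{oqs}.
\end{proof}

\section{Quasiconvex objectives}\label{sec:convex}

In this section, the filtration is arbitrary. The proof of the following lemma adapts two known ideas. One is the lattice argument of Milgrom and Roberts \cite{mr90}, which replaces a maximizing sequence by the suprema of its tails. The other is Olech's observation \cite{ole67} that, in a decomposable set of functions, convergence of integrals to an extreme point forces convergence in $L^1$.

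\begin{lemma}\label{lem:convex}
Let $\theta_n=(\rho_n,Z_n)$ be a sequence in a stable family $\L$ with $EZ_n\to a$. Then $a$ is a convex combination of the expected marks of $d+1$ cluster times of $(\theta_n)$.
\end{lemma}

\begin{proof}
Let $\L_n$ be the set of $\theta\in\L$ such that $\theta(\omega)\in\{\theta_j(\omega)\mid j\ge n\}$ for almost every $\omega$. These families are stable and decrease with $n$. Let $K_n$ be the closure of $\{EZ\mid(\rho,Z)\in\L_n\}$. The set $K:=\bigcap_nK_n$ is compact and contains $a$. By the theorems of Minkowski and Carath\'eodory, $a$ is a convex combination of $d+1$ extreme points of the convex hull $\co K$, and such points lie in $K$. It thus suffices to fix an extreme point $b$ and to find a cluster time with expected mark $b$.

\emph{Step 1: pasting near $b$.} The sets
\[
\U_n:=\{(\rho,Z)\in\L_n\mid|EZ-b|\le1/n\}
\]
are nonempty and decreasing. For every $n$, there is $m>n$ such that all pastings of two elements of $\U_m$ lie in $\U_n$. Otherwise, for each $m>n$, two elements of $\U_m$ would have a pasting whose expected mark $x_m$ satisfies $|x_m-b|>1/n$. Let $y_m$ be the expected mark of their pasting along the complementary event. Then $x_m,y_m\in K_m$ and $x_m+y_m\to2b$. Along a subsequence, we get limits $x,y\in K$ with $x+y=2b$ and $x\ne b$, contrary to extremality.

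We can thus choose $n_0<n_1<\cdots$ so that, with $\V_k:=\U_{n_k}$,
\begin{equation}\label{eq:V}
\text{every pasting of two elements of $\V_{k+1}$ lies in $\V_k$.}
\end{equation}
Note that $n_k\ge k+1$.

\emph{Step 2: convergence of the times.} For each $k\ge1$, let $\kappa_k$ be the time of an element of $\V_{k+1}$. By Lemma~\ref{lem:basic}(c), any two marked times have a pasting whose time is the maximum of their times. Backward induction on $k$ and \eqref{eq:V} then show that, for $m\ge k$, the set $\V_k$ has an element with time $\kappa_{k,m}:=\kappa_k\vee\dots\vee\kappa_m$. By Lemma~\ref{lem:basic}(a),
\[
\bar\kappa_k:=\sup_m\kappa_{k,m}\quad\text{and}\quad\rho:=\inf_k\bar\kappa_k
\]
are divided stopping times. For fixed $k$ and $\omega$, the following hold for all large $m$:
\[
\kappa_{k,m}^\circ\ge\bar\kappa_k^\circ-2^{-k},\qquad\kappa_{k,m}=\bar\kappa_k\ \text{ if }\bar\kappa_k\notin\Sb_-,\qquad\kappa_{k,m}>\rho\ \text{ if }\bar\kappa_k>\rho.
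\]
Choose $m=m_k$ so that all three hold with probability at least $1-2^{-k}$, and let $(\sigma_k,Y_k)\in\V_k$ have the time $\sigma_k=\kappa_{k,m_k}$. Almost surely, the three properties hold for all large $k$. On $G:=\bigcap_k\{\bar\kappa_k>\rho\}$, we then have $\rho<\sigma_k\le\bar\kappa_k$ for large $k$, and $\bar\kappa_k$ decreases to $\rho$. On $G^c$, we have $\sigma_k\le\bar\kappa_k=\rho$ for large $k$, and the first two properties give $\sigma_k\to\rho$. Hence
\begin{equation}\label{eq:times}
\sigma_k\to\rho\quad\text{and}\quad\one_{\{\sigma_k>\rho\}}\to\one_G\quad\text{almost surely}.
\end{equation}

\emph{Step 3: convergence of the marks.} We show that $(Y_k)$ converges in $L^1$. This can be done one component at a time, so in this step $Y_k$ denotes a fixed component. Let $m\ge k$ and $A\in\F_{\sigma_k\wedge\sigma_m}$. By \eqref{eq:V}, the pasting of the $k$th and $m$th terms along $A$ lies in $\V_{k-1}$, so $|E[\one_A(Y_m-Y_k)]|\le2/k$. Therefore
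\begin{equation}\label{eq:cauchy}
E\big|E[Y_m-Y_k\mid\F_{\sigma_k\wedge\sigma_m}]\big|\le4/k.
\end{equation}

Consider first $G^c$. By the Dunford--Pettis theorem, a subsequence of $(Y_m)$ converges weakly in $L^1$ to some $W$. Fix $k$ and put
\[
W_k:=E[W|\F_{\sigma_k\wedge\rho}],\qquad V:=\one_{\{\sigma_k\le\rho\}}\operatorname{sign}(W_k-Y_k).
\]
By Lemma~\ref{lem:basic}(c), $V$ is $\F_{\sigma_k\wedge\rho}$-measurable. By Lemma~\ref{lem:basic}(d), $V_m:=E[V|\F_{\sigma_k\wedge\sigma_m}]$ converges to $V$ almost surely. Since $|V_m|\le1$, \eqref{eq:cauchy} gives $E[V_m(Y_m-Y_k)]\le4/k$, while $E[(V_m-V)(Y_m-Y_k)]\to0$ by uniform integrability. Letting $m\to\infty$ along the subsequence, we get
\[
E[\one_{\{\sigma_k\le\rho\}}|W_k-Y_k|]=E[V(W-Y_k)]\le4/k.
\]
As $W_k\to E[W|\F_\rho]$ in $L^1$, it follows from \eqref{eq:times} that $\one_{G^c}Y_k$ converges in probability, and hence in $L^1$.

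Consider next $G$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:cauchy},
\[
E\big[\one_{\{\sigma_m\le\sigma_k\}}\big|Y_m-E[Y_k|\F_{\sigma_k\wedge\sigma_m}]\big|\big]\le4/k.
\]
On $\{\sigma_k>\rho\}$, we have $\sigma_m\le\sigma_k$ for large $m$. Lemma~\ref{lem:basic}(d) and uniform integrability thus give
\[
\limsup_mE\big[\one_{\{\sigma_k>\rho\}}\big|Y_m-E[Y_k|\F_{\sigma_k\wedge\rho}]\big|\big]\le4/k.
\]
Consequently,
\[
\limsup_{m,m'\to\infty}E[\one_G|Y_m-Y_{m'}|]\le8/k+2\sup_mE[\one_{G\cap\{\sigma_k\le\rho\}}|Y_m|].
\]
By \eqref{eq:times}, the right side tends to zero as $k\to\infty$. So $\one_GY_m$ converges in $L^1$ as well.

\emph{Step 4: the limit.} Let $Z$ be the $L^1$-limit of the vectors $Y_k$. Then $EZ=b$. By Lemma~\ref{lem:basic}(d),
\[
E[Z|\F_\rho]=\lim_kE[Z|\F_{\sigma_k}]=\lim_kY_k=Z
\]
in $L^1$, so $(\rho,Z)$ is a marked time. A subsequence of $(\sigma_k,Y_k)$ converges to it almost surely. Since $(\sigma_k,Y_k)\in\L_k$, it is a cluster time of $(\theta_n)$.
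\end{proof}

Recall that $f$ is {\em quasiconvex} if its value at a convex combination of finitely many points is at most the largest of its values at those points.

\begin{theorem}\label{thm:convex}
Every quasiconvex usc function $f$ has the Fatou property. In particular, the conclusions of Lemma~\ref{lem:reduce} hold for such $f$ in every filtration.
\end{theorem}

\begin{proof}
Pass to a subsequence along which $f(EZ_n)$ tends to its upper limit and $EZ_n$ tends to some $a$. Upper semicontinuity gives $f(a)\ge\lim_nf(EZ_n)$. One of the cluster times in Lemma~\ref{lem:convex} satisfies $f(EZ)\ge f(a)$.
\end{proof}

For $d=1$ and $f(a)=a$, the statements on \eqref{oqs} and \eqref{os} are the existence results of \cite[Theorems~11 and~12]{pp18}. The statement on \eqref{oms} then gives El Karoui's optimal divided stopping time for optional rewards. Her theorem, like those of \cite{bb18,eoo26}, also covers Meyer $\sigma$-fields, which we do not consider. Continuous convex functions of an expected vector reward, even a Banach space valued one, were maximized by Edgar, Millet and Sucheston \cite{ems82} using the compactness theorem of Baxter and Chacon \cite{bc77}.

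\section{General objectives}\label{sec:general}

For a general $f$, the convex combination in Lemma~\ref{lem:convex} has to be replaced by a single cluster time. Away from atoms, this can be done with the following result of \cite{lya40}.

\begin{theorem}[Lyapunov's convexity theorem]\label{thm:lya}
Let $\cal G$ be a sub-$\sigma$-field of $\F$, let $C\in\cal G$ contain no atom of $\cal G$, and let $Y$ be an integrable finite-dimensional random vector. For every $\lambda\in[0,1]$, there is $A\in\cal G$ with $A\subset C$ and $E[\one_AY]=\lambda E[\one_CY]$.
\end{theorem}

On the atoms, we will use a diagonal argument. The filtration may have uncountably many atoms in total, so we first single out a countable collection that suffices.

A {\em node} is a pair $(s,A)$ where $s\in\Sb$ and $A$ is an atom of $\F_s$. We need two elementary facts. First,
\begin{equation}\label{eq:node}
\parbox{0.82\textwidth}{if $A$ is an atom of $\F_\rho$, then $\rho$ equals a constant $s$ on $A$, and $(s,A)$ is a node.}
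\end{equation}
Indeed, $\rho$ is determined by $\rho^\circ$ and the indicators of $\{\rho<\rho^\circ\}$ and $\{\rho>\rho^\circ\}$, which are $\F_\rho$-measurable by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(c), $\F_\rho$ and $\F_s$ contain the same subsets of $\{\rho=s\}$. Second, if $s'\le s''$, then each atom $B$ of $\F_{s''}$ lies in an atom of $\F_{s'}$, namely $\{P(B|\F_{s'})>0\}$. Hence
\begin{equation}\label{eq:atom}
\parbox{0.82\textwidth}{if $s'\le s''$ and $A\in\F_{s'}$ meets an atom of $\F_{s''}$ with positive probability, then $A$ contains an atom of $\F_{s'}$.}
\end{equation}
A node $(s,A)$ is {\em terminal} if $A$ contains no atom of $\F_u$ for any real $u\in(s^\circ,T]$. In particular, all nodes with $s^\circ=T$ are terminal.

\begin{lemma}\label{lem:zeta}
There are at most countably many terminal nodes. If $(t_j,A_j)$ are those whose time is a real number in $[0,T)$, then the events $A_j$ are disjoint, and
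\[
\zeta:=t_j\ \text{ on }A_j,\qquad\zeta:=T+\ \text{ outside }\textstyle\bigcup_jA_j
\]
defines a stopping time with
\[
P(\zeta=t)=\alpha(t)-\lim_{u\searrow t}\alpha(u)\qquad(0\le t<T).
\]
In particular, \eqref{A} holds if and only if $\zeta=T+$.
\end{lemma}

\begin{proof}
Let $(s,A)$ and $(r,B)$ be distinct terminal nodes. If $s=r$, then $A$ and $B$ are disjoint. The same is true if $s^\circ<r^\circ$, since otherwise \eqref{eq:atom} would give an atom of $\F_u$ in $A$ for $u\in(s^\circ,r^\circ)$. Thus, for each of the three forms $t-$, $t$ and $t+$, the terminal nodes with times of that form have disjoint events of positive probability. This proves countability and the disjointness of the $A_j$. Since $A_j\in\F_{t_j}$, we have $\zeta\in\T$.

Let $D_u$ be the union of the atoms of $\F_u$. These events decrease with $u$. Fix $t<T$ and let $D$ be the union of $D_u$ over the rational $u\in(t,T]$. Then $D\subset D_t$ and $P(D)=\lim_{u\searrow t}\alpha(u)$, and $D\in\F_t$ by the usual hypotheses. An atom $A$ of $\F_t$ is either contained in $D$ or disjoint from it, and the latter happens exactly when $(t,A)$ is terminal. So $\{\zeta=t\}=D_t\setminus D$.
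\end{proof}

We say that marked times $\theta^{(i)}=(\rho^{(i)},Z^{(i)})$, $i=0,\dots,d$, {\em agree up to $\zeta$} if they all coincide on $\{\min_i\rho^{(i)}\le\zeta\}$. Under \eqref{A}, this means that they are equal.

\begin{theorem}[Fatou's lemma for stopping times]\label{thm:fatou}
Let $\theta_n=(\rho_n,Z_n)$ be a sequence in a stable family with $EZ_n\to a$. Then $a$ is a convex combination of the expected marks of $d+1$ cluster times that agree up to $\zeta$. Under \eqref{A}, there is a cluster time $(\rho,Z)$ with $EZ=a$.
\end{theorem}

\begin{proof}
\emph{Step 1: a subsequence.} Let $\N$ consist of all nodes whose time is a rational number and all terminal nodes whose time is not in $\Sb_+$. This set is countable. Let $(s,B)\in\N$. By Lemma~\ref{lem:basic}(b) and (c), for each $n$, either $\rho_n>s$ on $B$, or $\rho_n\le s$ on $B$ and $\theta_n$ is constant on $B$. In the latter case, $|Z_n|\le\sup_mE|Z_m|/P(B)$ on $B$. After passing to a diagonal subsequence, we may assume that each $(s,B)\in\N$ is of one of two types:
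\begin{itemize}
\item[(I)] $\rho_n>s$ on $B$ for all large $n$;
\item[(II)] $\rho_n\le s$ and $\theta_n$ is constant on $B$ for all large $n$, and the constants converge in $\Sb\times\reals^d$.
\end{itemize}
Let $\Theta$ be the set of cluster times of this subsequence. In case (I), every $(\rho,Z)\in\Theta$ has $\rho>s$ on $B$, because $s\notin\Sb_+$. In case (II), all elements of $\Theta$ coincide on $B$.

\emph{Step 2: convexity.} Let $\theta=(\rho,Z)$ and $\theta'=(\rho',Z')$ be elements of $\Theta$ that coincide on $\{\zeta<T\}$. By Lemma~\ref{lem:basic}(c), $C:=\{\theta\ne\theta'\}$ belongs to $\F_{\rho\wedge\rho'}$. We claim that $C$ contains no atom of $\F_{\rho\wedge\rho'}$.

Suppose that $A$ is such an atom. By \eqref{eq:node}, $\rho\wedge\rho'$ equals a constant $s$ on $A$, and $(s,A)$ is a node. If it is terminal and $s=t+\in\Sb_+$, then $(t,A)$ is terminal as well. This gives $A\subset\{\zeta<T\}$, which contradicts $A\subset C$. In the remaining cases, there is $(r,B)\in\N$ with $r\ge s$ and $B\subset A$. Indeed, if $(s,A)$ is terminal and $s\notin\Sb_+$, we take $(s,A)$ itself. If it is not terminal, then $A$ contains an atom of $\F_u$ for some $u>s^\circ$ and, by \eqref{eq:atom}, an atom $B$ of $\F_r$ for a rational $r\in(s^\circ,u)$. The node $(r,B)$ is not of type (I), since $\rho\wedge\rho'\le r$ on $B$. It is not of type (II), since $\theta\ne\theta'$ on $B$. This contradiction proves the claim.

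Given $\lambda\in[0,1]$, Theorem~\ref{thm:lya} now yields $A\in\F_{\rho\wedge\rho'}$ with $E[\one_A(Z'-Z)]=\lambda E[Z'-Z]$. The pasting along $A$ has the expected mark $(1-\lambda)EZ+\lambda EZ'$. Thus the elements of $\Theta$ with a given restriction to $\{\zeta<T\}$ have a convex set of expected marks.

\emph{Step 3: conclusion.} By Lemma~\ref{lem:convex}, $a=\sum_{i=0}^d\lambda_iEZ^{(i)}$ for some $\theta^{(i)}\in\Theta$ and convex weights $\lambda_i$. Let $G$ be the union of those $A_j$ for which the node $(t_j,A_j)$ is of type (I). All elements of $\Theta$ coincide on $\{\zeta<T\}\setminus G$, and all of them stop strictly after $\zeta$ on $G$. Since $G\in\F_\zeta$, Lemma~\ref{lem:basic}(c) shows that any two of them can be pasted along $G$.

The cluster times that equal $\theta^{(0)}$ on $G$ and $\theta^{(i)}$ on $G^c$ coincide on $\{\zeta<T\}$. By Step~2, there is $\bar\theta=(\bar\rho,\bar Z)\in\Theta$ with $\bar\theta=\theta^{(0)}$ on $G$ and
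\[
E[\one_{G^c}\bar Z]=\sum_{i=0}^d\lambda_iE[\one_{G^c}Z^{(i)}].
\]
The cluster times that equal $\theta^{(i)}$ on $G$ and $\bar\theta$ on $G^c$ agree up to $\zeta$. The combination of their expected marks with the weights $\lambda_i$ is $a$.
\end{proof}

When all $\rho_n$ vanish and the marks are integrably bounded, Theorem~\ref{thm:fatou} reduces to Fatou's lemma in several dimensions; see Schmeidler \cite{sch70} and Artstein \cite{art79}. The separate treatment of the atomic and atomless parts comes from that setting, where there is only one $\sigma$-field.

Under \eqref{A}, Theorem~\ref{thm:fatou} gives a cluster time with $EZ=a$, so the proof of Theorem~\ref{thm:convex} goes through without quasiconvexity. Every usc function then has the Fatou property. Together with Lemma~\ref{lem:reduce} and Theorem~\ref{thm:convex}, this proves our main result.

\begin{theorem}\label{thm:main}
Let $R$ be an $\reals^d$-valued optional process of class $(D)$ and let $f:\reals^d\to[-\infty,\infty)$ be usc. Assume that $f$ is quasiconvex or that \eqref{A} holds. Then \eqref{oms} has a solution. Moreover, \eqref{oqs} has a solution under {\rm(Q)}, and \eqref{os} has a solution under {\rm(S)}.
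\end{theorem}

For example, let \eqref{A} hold and let $R^1,\dots,R^d$ be subregular. If some stopping time satisfies the constraints $ER^i_\tau\ge c_i$, $i=2,\dots,d$, then $ER^1_\tau$ attains its maximum over all such stopping times. No constraint qualification is needed, and regular components may also carry equality constraints.

Lyapunov's theorem has been used to remove randomization since Dvoretzky, Wald and Wolfowitz \cite{dww51}. Feinberg and Piunovskiy \cite{fp02} obtain nonrandomized solutions of constrained Markov decision problems in discrete time when the initial and transition laws are atomless. Belomestny and Kr\"atschmer \cite{bk16} obtain them for certain risk measures with finitely many exercise dates, assuming that $\F_t$ is atomless for $t>0$. In those results, nonrandomized rules do as well as randomized ones. Theorem~\ref{thm:main} allows continuous time, irregular paths and atoms. In the presence of atoms, the set of expected rewards need not be convex, and randomization may strictly increase the optimum value. We are not aware of an earlier existence theorem in this generality.

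\section{The set of expected rewards}\label{sec:range}

This section shows that the results of Section~\ref{sec:general} are exact. We begin with a converse to Theorem~\ref{thm:fatou}, valid for every filtration and every optional $R$ of class $(D)$.

\begin{theorem}\label{thm:range}
The closure of $\{ER_\tau\mid\tau\in\T\}$ is the union of the sets
\[
\co\{EZ^{(0)},\dots,EZ^{(d)}\}
\]
over all $\theta^{(0)},\dots,\theta^{(d)}\in\M$ that agree up to $\zeta$. If \eqref{A} holds or $d=1$, then this closure equals $\{EZ\mid(\rho,Z)\in\M\}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:fatou}, applied to sequences $(\tau_n,R_{\tau_n})$, shows that the closure is contained in the union. Conversely, let $\theta^{(0)},\dots,\theta^{(d)}\in\M$ agree up to $\zeta$, and let $\sigma^{(i)}_n\in\T$ approximate $\theta^{(i)}$ as in Lemma~\ref{lem:approx}. Put
\[
\mu_n:=\min_i\sigma_n^{(i)},\qquad G_n:=\{\mu_n>\zeta\},\qquad G:=\{\min_i\rho^{(i)}>\zeta\}.
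\]
Since $\zeta$ avoids $\Sb_+$, we have $\one_{G_n}\to\one_G$ almost surely. The marks $Z^{(i)}$ coincide on $G^c$, so
\[
c_n^{(i)}:=E\big[\one_{G_n}R_{\sigma_n^{(i)}}+\one_{G_n^c}R_{\sigma_n^{(0)}}\big]\to EZ^{(i)}.
\]

The event $G_n\in\F_{\mu_n}$ contains no atom of $\F_{\mu_n}$. Indeed, by \eqref{eq:node}, such an atom would give a node $(s,B)$ where $B$ meets some $A_j$ with $t_j<s^\circ$ with positive probability. By \eqref{eq:atom}, $(t_j,A_j)$ would then not be terminal. Given convex weights $\lambda_i$, we can thus apply Theorem~\ref{thm:lya} repeatedly to the vector formed by all the $R_{\sigma_n^{(i)}}$. This gives a partition of $G_n$ into events $B_0,\dots,B_d\in\F_{\mu_n}$ with
\[
E[\one_{B_i}R_{\sigma_n^{(i)}}]=\lambda_iE[\one_{G_n}R_{\sigma_n^{(i)}}].
\]
The stopping time that equals $\sigma_n^{(i)}$ on $B_i$ and $\sigma_n^{(0)}$ on $G_n^c$ has the expected reward $\sum_i\lambda_ic_n^{(i)}$. Hence
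\begin{equation}\label{eq:hull}
\co\{c_n^{(0)},\dots,c_n^{(d)}\}\subset\{ER_\tau\mid\tau\in\T\},
\end{equation}
and the first claim follows by letting $n\to\infty$.

Under \eqref{A}, the convex hulls in the statement are singletons. If $d=1$, they are intervals whose end points are expected marks. By \eqref{eq:hull}, their interior points are attained by ordinary stopping times.
\end{proof}

By Theorem~\ref{thm:range}, the maximum of any usc function over the closure is attained by a rule that draws one lot with $d+1$ outcomes just after $\zeta$. The lot is used only on $\{\zeta<T\}$. By Lemma~\ref{lem:zeta}, the probability of this event is the total size of the right jumps of $\alpha$.

Suppose, for instance, that $\F_0$ is trivial and $\F_t$ is atomless for $t>0$, as for Brownian motion. Then $\zeta=0$, and for regular $R$ the closure is
\[
\{pR_0+(1-p)ER_\tau\mid p\in[0,1],\ \tau\in\T\}.
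\]
To see this, note that each $\tau\in\T$ is either zero or strictly positive. In the latter case, $(0+,R_0)$ and $(\tau,R_\tau)$ agree up to $\zeta$, so the displayed points belong to the closure. Conversely, the proof of Lemma~\ref{lem:reduce} shows that every expected mark of $\M$ has the form $ER_\tau$. Finitely many strictly positive stopping times can be merged into one as in \eqref{eq:hull}.

The last theorem shows that the lot cannot be dispensed with unless \eqref{A} holds.

\begin{theorem}\label{thm:iff}
The following are equivalent. In {\rm(b)--(d)}, the dimension $d$ is arbitrary, $R$ is optional of class $(D)$ and $f$ is usc.
\begin{enumerate}
\item[(a)] The total mass $\alpha(t)$ of the atoms of $\F_t$ is right-continuous on $[0,T)$.
\item[(b)] \eqref{oms} has a solution for all $R$ and $f$.
\item[(c)] \eqref{oqs} has a solution for all right-usc $R$ and nondecreasing $f$.
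\item[(d)] $\{ER_\tau\mid\tau\in\T\}$ is compact for all regular $R$.
\item[(e)] $\min\{ER^1_\tau,ER^2_\tau\}$ attains its maximum over $\T$ for all bounded adapted processes $R^1$ and $R^2$ that are continuous on $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, (a) implies (b) and (c). It also implies (d): the set in question is bounded, and for a point $a$ of its closure we can solve \eqref{os} with $f(x)=-|x-a|$. For continuous $R$, the three problems have the same set of expected rewards, so each of (b), (c) and (d) implies (e).

Suppose that (a) fails. By Lemma~\ref{lem:zeta}, there is a terminal node $(t_0,A)$ with $t_0\in[0,T)$. Put $p:=P(A)$ and $h_t:=(t-t_0)^+/(T-t_0)$, and define
\[
R^1_t:=1+\one_Ah_t^2,\qquad R^2_t:=1+p+\one_A(h_t^2-2h_t)\qquad(0\le t\le T).
\]
These processes are bounded, adapted and continuous. Their sum equals $2+p-2\one_Ah_t(1-h_t)$ on $[0,T]$ and vanishes at $T+$. Hence
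\[
\min\{ER^1_\tau,ER^2_\tau\}\le1+p/2\qquad(\tau\in\T).
\]
Equality requires that $\tau\le T$, that $h_\tau\in\{0,1\}$ on $A$ and that $ER^1_\tau=1+p/2$. These give $P(A\cap\{\tau>t_0\})=p/2$, which is impossible because $A$ is an atom of $\F_{t_0}$.

On the other hand, $A$ contains no atom of $\F_u$ for $u\in(t_0,T)$, so it has a subset $B\in\F_u$ of probability $p/2$. Let $\tau$ equal $T$ on $B$ and $u$ elsewhere. Then
\[
ER^1_\tau=1+\tfrac p2+\tfrac p2h_u^2,\qquad ER^2_\tau=1+\tfrac p2+\tfrac p2(h_u^2-2h_u),
\]
and both tend to $1+p/2$ as $u\searrow t_0$. The supremum in (e) is therefore not attained.
\end{proof}

In a discrete-time model, $\alpha$ is a right-continuous step function. For a Poisson process of rate $c$, we have $\alpha(t)=e^{-ct}$, and for atomless $\F_0$ we have $\alpha=0$. Statements (b)--(e) thus hold in all these cases. When the filtration and the reward $R_t=Y$ are constant in time, the set in (d) is $\{E[\one_AY]\mid A\in\F_0\}$. Its compactness, with or without atoms, is the other half of Lyapunov's theorem \cite{lya40}. Condition \eqref{A} characterizes the filtrations in which this compactness extends from events to stopping times.

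\end{document}
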